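\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\bN}{\mathbf N}
\newcommand{\bM}{\mathbf M}
\newcommand{\BB}{\mathbb B}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Splitting a matrix into well invertible submatrices]
{Splitting the columns of a matrix into $\|X\|^2+O(1)$ well invertible submatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restricted invertibility extracts almost $p/\|X\|^2$ well invertible columns from a matrix $X$ with $p$ unit columns. We show that the extraction can be continued at this rate until no column is left. For every integer $r\ge\|X\|^2+C_0$, the columns split into $r$ submatrices whose singular values are all at least $c\,(1-\|X\|^2/r)$, where $C_0$ and $c$ are absolute constants. The number of submatrices is optimal up to the additive constant. In particular, a unit norm Bessel sequence with bound $B$ is a union of $B+O(1)$ Riesz sequences. The previous bound was $2B+O(1)$.
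\end{abstract}

{\bf keywords:} Column subset selection, Restricted Invertibility, Feichtinger conjecture, Paving.

\section{Introduction}

Let $X\in\C^{n\times p}$ have columns $x_1,\ldots,x_p$ of unit $\ell_2$-norm, and let $B\ge\|X\|^2$, where $\|\cdot\|$ is the operator norm. For $T\subset[p]=\{1,\ldots,p\}$, we write $X_T$ for the submatrix with columns in $T$, and we set
\[
P_j=x_jx_j^*,\qquad P_T=\sum_{j\in T}P_j,\qquad P=P_{[p]}\preceq BI .
\]
The smallest eigenvalue of a Hermitian matrix $A$ is $\lb_{\min}(A)$. The letters $c,C$ and the symbols $O(\cdot)$, $\lesssim$ refer to absolute constants.

Column subset selection asks for one large set $T$ such that $\lb_{\min}(X_T^*X_T)$ is bounded below. We study how many such sets are needed to cover \emph{all} the columns, when the lower bound must not depend on $n$ or $p$. At least $\lfloor B\rfloor$ sets may be needed, since $X$ may consist of $\lfloor B\rfloor$ copies of one vector. We prove that $B+O(1)$ sets always suffice. The proof has two ingredients:
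\begin{enumerate}
\item the columns are treated recursively, in batches that behave like the average of the remaining columns with respect to a suitable potential;
\item the effect of one more column is read from a rational function of secular type, that is, one with real poles and positive residues.
\end{enumerate}

\subsection{Historical background}

Bourgain and Tzafriri \cite{BT} found $cp/\|X\|^2$ columns with $\lb_{\min}(X_T^*X_T)\ge c$. Spielman and Srivastava showed that the proportion can approach $1/\|X\|^2$. For unit columns, their result reads as follows.

\begin{theo}[\cite{SS}]\label{SS}
For every $r>B$ there is a set $T$ with $|T|\ge\lfloor p/r\rfloor$ and $\lb_{\min}(X_T^*X_T)\ge(1-\sqrt{B/r})^2$.
\end{theo}

Chr\'etien and Darses \cite{CD} combined an averaging rule with the secular equation to bound each singular value of the selected submatrix. A harmonic sum in their estimate costs a logarithmic factor. Their scheme is the starting point of this paper. We apply it to a different object, and our main task is again to deal with a harmonic sum.

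Covering all the columns is much harder than selecting one set. By the Rado--Horn theorem they split into $\lceil B\rceil$ linearly independent sets, but this gives no bound independent of the dimension (see \cite{CEKP}). The existence of a uniform bound, with any number of sets depending only on $B$, is the Feichtinger conjecture. It is equivalent to the Kadison--Singer problem \cite{CT}, which Marcus, Spielman and Srivastava solved in \cite{MSS}. We use their theorem in the higher rank form due to Cohen and to Br\"and\'en.

\begin{theo}[\cite{MSS,Cohen,Branden}]\label{KS}
Let $A_1,\ldots,A_q\succeq0$ satisfy $\sum_jA_j\preceq I$ and $\tr A_j\le\eta$. For every integer $L\ge1$ there is a partition $J_1,\ldots,J_L$ of $[q]$ such that $\|\sum_{j\in J_l}A_j\|\le(L^{-1/2}+\eta^{1/2})^2$ for all $l$.
\end{theo}

Bownik, Casazza, Marcus and Speegle \cite{BCMS} proved that $O(B)$ sets suffice in the Feichtinger conjecture. The best earlier bound known to us is that of Leake and Ravichandran.

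\begin{theo}[{\cite[Theorem 1.4]{LR}}]\label{LR1}
Let $r\ge2$ and $0<\alpha\le(1-1/r)^2$. If $0\preceq A\preceq I$ has diagonal entries at most $\alpha$, then the indices split into $r$ sets on which the principal submatrices of $A$ have norm at most $\big(\sqrt{1/r-\alpha/(r-1)}+\sqrt\alpha\big)^2$.
\end{theo}

Applied to $A=I-X^*X/B$, this gives a positive lower bound when $B<r^2/(2r-1)$. It therefore needs about $2B$ sets, twice the number suggested by Theorem \ref{SS}. The recent works \cite{EJ,JSS} compute Kadison--Singer partitions in polynomial time; to our knowledge they do not lower this number. From \cite{LR} we also use the following interlacing statement.

\begin{theo}[{\cite[Theorem 1.6]{LR}}]\label{LR2}
Let $K$ be a Hermitian $p\times p$ matrix with principal submatrices $K_S$. The polynomial
\[
t\mapsto\sum_{S_1\sqcup\cdots\sqcup S_r=[p]}\ \prod_{l=1}^r\det(K_{S_l}-tI)
\]
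is real-rooted. For some partition, all the eigenvalues of all the $K_{S_l}$ are at least its smallest root.
\end{theo}

\subsection{Our contribution}

For a holomorphic function $\Psi$ of $Z\in M_n(\C)$, let $D_Y\Psi$ be the derivative in the direction $Y$, and define $\nabla\Psi$ by $D_Y\Psi=\tr(Y\nabla\Psi)$. Put $\partial_j=D_{P_j}$ and $\partial^T=\prod_{j\in T}\partial_j$. Consider the polynomials
\[
f_T(Z,\tau)=\prod_{j\in T}(\partial_j-\tau)\ \det(Z)^r .
\]
Since $\partial^S\det(I)=\det(X_S^*X_S)$, the Leibniz rule gives
\begin{equation}\label{top}
f_{[p]}(I,\tau)=\sum_{S_1\sqcup\cdots\sqcup S_r=[p]}\ \prod_{l=1}^r\det\Big(X_{S_l}^*X_{S_l}-\frac\tau rI\Big).
\end{equation}
So we have to enlarge $T$ from $\emptyset$ to $[p]$ while staying away from the zeros of $f_T$.

The barrier method of \cite{MSS} follows the matrix $\nabla\log f_T$. Let $U=[p]\setminus T$ be the set of remaining columns. When $P_U$ has size $m$, each new column can cause a relative loss of order $1/m$, and these losses add up to a harmonic sum. We follow instead the ``potential''
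\begin{equation}\label{pot}
Q=\nabla\Big(\log f_T+\frac12\tr\bN+\frac14\tr\bN^2\Big),\qquad
\bN=\big(-\partial_i\partial_j\log f_T\big)_{i,j\in U},
\end{equation}
at $\tau=0$. On average over the next column, its variation is nonnegative at the critical order. This comes from the inequality $\bN(I-\bN)^2\succeq0$. The remaining errors are summable, and we obtain the following result.

\begin{theo}\label{main}
There are absolute constants $C_0,c>0$ with the following property. Let $X\in\C^{n\times p}$ have unit columns, let $B\ge\|X\|^2$, and let $r\ge B+C_0$ be an integer. Then there is a partition $S_1,\ldots,S_r$ of $[p]$ such that, for every nonempty $S_l$,
\[
\lb_{\min}(X_{S_l}^*X_{S_l})\ \ge\ c\Big(1-\frac Br\Big)^2 .
\]
\end{theo}

The lower bound has the same order as the one that Theorem \ref{SS} gives for a single set of $p/r$ columns. We have not tried to compute $C_0$, and the proof is not algorithmic.

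\section{Proof of Theorem \ref{main}}

Throughout, $s=r-B\ge C_0$, and $m$ is a real parameter larger than an absolute constant $m_*$. Sections \ref{sec-prel} to \ref{sec-pot} mainly concern $\tau=0$. Section \ref{sec-min} passes to $\tau>0$.

\subsection{Preliminary estimates}\label{sec-prel}

Suppose that a polynomial $f$ has no zero with $\im Z\succ0$, and let $Y\succeq0$. For such $Z$, the zeros of $x\mapsto f(Z+xY)$ lie in the lower half-plane, so $\im(D_Yf/f)\le0$. By induction on $T$, it follows that
\begin{equation}\label{stable}
f_T(Z,\tau)\ne0\quad\text{and}\quad\im D_Y\log f_T(Z,\tau)\le0\qquad(\im Z\succ0,\ \im\tau>0).
\end{equation}
The inequality extends by continuity to the boundary points where $f_T\neq0$. We also recall that a real rational function with nonpositive imaginary part on the upper half-plane has the form
\begin{equation}\label{secular}
a_0-bx+\sum_{l\ge1}\frac{a_l}{x-\xi_l},\qquad a_0,\xi_l\in\mathbb R,\quad b\ge0,\quad a_l\ge0\ \ (l\ge1).
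\end{equation}

We call $f$ \emph{conic} if it is homogeneous, positive for $Z\succ0$, and has no zero with $\im Z\succ0$. By homogeneity, we then have $f\ne0$ and $\re(D_Yf/f)\ge0$ when $\re Z\succ0$ and $Y\succeq0$. The polynomial $\det^r$ is conic. If $f$ is conic, then $\partial_jf$ is conic or identically zero, by the open mapping theorem applied to $\partial_jf/f$.

For a holomorphic function $\Psi$, which is $\log f$ unless otherwise stated, we write
\[
H(W)=D_W\Psi,\qquad N(W,Y)=-D_WD_Y\Psi,\qquad M(W,Y,Y')=\tfrac12D_WD_YD_{Y'}\Psi ,
\]
and $H_j=H(P_j)$, $N_{ij}=N(P_i,P_j)$. We identify a linear form such as $W\mapsto H(W)$ with the matrix that represents it for the trace pairing. A subscript $Z$ indicates the point of evaluation when this is needed.

\begin{lemm}\label{conic}
Let $f$ be conic, $Z\succ0$ and $W\succeq0$.
\begin{enumerate}
\item[(i)] For every Hermitian $Y$ there is a positive measure $\mu$ with finite support such that $H_{Z+xY}(W)=\int(1+x\lb)^{-1}d\mu(\lb)$. If $0\preceq Y\preceq\kappa Z$, then $\mu$ is carried by $[0,\kappa]$, and
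\[
0\le N(W,Y)\le\kappa H(W),\qquad M(W,Y,Y)\le\kappa N(W,Y).
\]
\item[(ii)] The forms $M(W,\cdot,\cdot)$ and $N(\cdot,\cdot)$ are positive semidefinite on Hermitian matrices.
\item[(iii)] If $P_U\preceq Z$ and $Y=\sum_{j\in U}y_jP_j$ with real $y_j$, then $M(W,Y,Y)\le\sum_{j\in U}y_j^2N(W,P_j)$.
\item[(iv)] If $Z\succeq\kappa I$ and $E\in M_n(\C)$ has $\|E\|\le\kappa/2$, then
\[
\tfrac13H_Z(W)\le\re H_{Z+E}(W)\le|H_{Z+E}(W)|\le3H_Z(W).
\]
\end{enumerate}
\end{lemm}

\begin{proof}
(i) If $0\preceq Y\preceq\kappa Z$, the function $x\mapsto H_{Z+xY}(W)$ has the form \eqref{secular}. It has no pole in $(-1/\kappa,\infty)$ and is nonnegative for $x>0$. Hence $b=0$ and $a_0\ge0$, which gives $\mu$. A general $Y$ can be written $Y'-aZ$ with $Y'\succeq0$. As $H$ is homogeneous of degree $-1$, the measure of $Y$ is that of $Y'$ translated by $-a$. The moments of $\mu$ of order $0,1,2$ are $H(W)$, $N(W,Y)$, $M(W,Y,Y)$, and the inequalities follow.

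(ii) The first claim follows from (i). Euler's identity gives $N(W,Z)=H(W)$ and $M(Z,\cdot,\cdot)=N(\cdot,\cdot)$, whence the second.

(iii) Add the term $P_0=Z-P_U\succeq0$ with $y_0=0$. By Euler's identity, the difference of the two sides does not change when a constant is added to all the $y_j$, including $y_0$. So we may assume that all $y_j>0$. Put $Z(x)=\sum_jP_j/(1+xy_j)$ and $\varphi(x)=H_{Z(x)}(W)$. Then $\im Z(x)\prec0$ for $\im x>0$, so $-\varphi$ has the form \eqref{secular}. Its poles are negative, because $Z(x)\succ0$ for $x\ge0$. Therefore
\[
0\ge\varphi''(0)=2M(W,Y,Y)-2\sum_jy_j^2N(W,P_j).
\]

(iv) Apply Harnack's inequalities to $\zeta\mapsto H_{Z+\zeta E}(W)$ on the disc $|\zeta|<2$.
\end{proof}

For a determinant, (iii) is an instance of Kadison's Schwarz inequality. We next describe the effect of one column.

\begin{lemm}\label{one}
Let $f$ be conic, $Z\succeq(m/4)I$, $H_j\in[1/2,2]$ and $\delta\in[1/2,2]$. Let $H^+,N^+,M^+$ be the quantities attached to $\log\partial_jf$ at the point $Z-\delta P_j$. Put $e=\delta-1/H_j$. For $W\succeq0$,
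\[
H^+(W)-H(W)=N(W,P_j)\Big(e+\frac{N_{jj}}{H_j^3}\Big)-\frac{M(W,P_j,P_j)}{H_j^2}
+O\Big(N(W,P_j)\Big(\frac{|e|}m+\frac1{m^2}\Big)\Big).
\]
The same formula holds if $H_j,N,M$ are replaced by $H_j^+,N^+,M^+$ throughout the right-hand side, including in $e$.
\end{lemm}

\begin{proof}
Let $\varphi(x)=H_{Z+xP_j}(W)$, $\eta(x)=H_{Z+xP_j}(P_j)$ and $\nu=N(W,P_j)$. By Lemma \ref{conic}(i), for $|x|\le3$ and $1\le l\le4$,
\[
|\varphi^{(l)}(x)|\lesssim\nu\,m^{1-l},\qquad|\eta^{(l)}(x)|\lesssim m^{-l}.
\]
Since $\log\partial_jf=\log f+\log H_j$, the analogue of $\varphi$ after the step is
\[
\varphi^+(x)=\varphi(x-\delta)+\varphi'(x-\delta)/\eta(x-\delta).
\]
Taylor's formula gives
\[
\varphi^+(0)-\varphi(0)=\nu\Big(\delta-\frac1{H_j}+\frac{\delta N_{jj}}{H_j^2}\Big)+M(W,P_j,P_j)\Big(\delta^2-\frac{2\delta}{H_j}\Big)+O\Big(\frac\nu{m^2}\Big),
\]
which is the first claim. Differentiating $\varphi^+$ gives
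\[
N^+(W,P_j)=\nu+O(\nu/m),\qquad M^+(W,P_j,P_j)=M(W,P_j,P_j)+O(\nu/m^2).
\]
For $W=P_j$ we obtain $N^+_{jj}=N_{jj}+O(m^{-2})$ and $H_j^+=H_j+O(|e|/m+m^{-2})$. These four estimates give the second claim.
\end{proof}

The next lemma bounds sums over many columns independently of their number. Let $\BB_R=\{E\in M_n(\C):\|E\|<Rm\}$. For $\Psi$ holomorphic on $\BB_R$, let $[\Psi]_R$ be the supremum of $|D_W\Psi|$ over $\BB_R$ and over the rank one orthogonal projections $W$. Thus $\|\nabla\Psi\|\le2[\Psi]_R$ on $\BB_R$.

\begin{lemm}\label{cauchy}
Let $g,\Psi$ be holomorphic on $\BB_R$, with $|g|\le1$. Let $P_J\preceq bI$ and $P_{J'}\preceq b'I$, with $b\ge1$. On $\BB_{R/2}$, with constants depending only on $R$,
\begin{gather}
\sum_{j\in J}|\partial_jg|\lesssim\frac bm,\qquad\sum_{j\in J}|\partial_j^2g|\lesssim\frac b{m^2},\label{c12}\\
\Big|\sum_{i\in J',\,j\in J}(\partial_i\partial_j\Psi)(\partial_i\partial_jg)\Big|\lesssim\frac{bb'}{m^3}\,[\Psi]_R.\label{c3}
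\end{gather}
Moreover, if $|g|\le\eta\le1$ at the Hermitian points of $\BB_R$, then $|g|\le\eta^{0.9}$ on $\BB_{R/20}$.
\end{lemm}

\begin{proof}
Cauchy's estimates give $|D_Yg|\lesssim\|Y\|/m$ and $|D_YD_{Y'}g|\lesssim\|Y\|\|Y'\|/m^2$. Also $\|\sum_{j\in J}\omega_jP_j\|\le b$ whenever $|\omega_j|\le1$. This proves the first inequality, and shows that the matrix $(\partial_i\partial_jg)_{i\in J',j\in J}$ has $\ell_\infty\to\ell_1$ norm $O(bb'/m^2)$.

By Theorem \ref{KS}, $J$ splits into $\lceil b\rceil$ sets $J_l$ with $P_{J_l}\preceq4I$. On each of them, $\sum|\partial_j^2g|$ is the expectation of $D_YD_{Y'}g$ for $Y=\sum\sigma_j\omega_jP_j$ and $Y'=\sum\sigma_jP_j$, with suitable phases $\omega_j$ and random signs $\sigma_j$. It is therefore $O(m^{-2})$, which gives the second inequality.

The map $\mathcal LY=D_Y\nabla\Psi$ has norm $O([\Psi]_R/m)$ for the operator norm. It is symmetric for the trace pairing. So it satisfies the same bound for the trace norm and, by interpolation, for the Hilbert--Schmidt norm. Since $\partial_i\partial_j\Psi=\tr(P_i\,\mathcal LP_j)$ and the $P_j$ have Hilbert--Schmidt norm $1$, \eqref{c3} follows from Grothendieck's inequality (see \cite{Pisier}).

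Finally, write $E\in\BB_{R/20}$ as $E_1+iE_2$ with $E_1,E_2$ Hermitian. Consider $g(E_1+\zeta E_2)$ on the half-disc $|\zeta|<19$, $\im\zeta>0$. Seen from $\zeta=i$, the semicircle has harmonic measure $\frac4\pi\arctan\frac1{19}<0.1$. The two constants theorem concludes.
\end{proof}

\subsection{Suitable choice of the extracted columns}\label{sec-choice}

We say that a conic polynomial $f$, a set $U\subset[p]$ and a Hermitian matrix $Z$ satisfy hypothesis (H) at scale $m$ if
\[
Z\succeq\frac m2I,\qquad P_U\preceq Z,\qquad P_U\preceq2mI,\qquad\|H-I\|\le m^{-1/2}.
\]
Introduce the $U\times U$ matrices $\bN=(N_{ij})$ and $\bM_W=(M(W,P_i,P_j))$, and put
\[
\chi(W)=\tr\big((I+\bN)\bM_W\big),\qquad\chi_j=\chi(P_j).
\]
Since $D_W\bN=-2\bM_W$, we have $\chi=-\frac12\nabla(\tr\bN+\frac12\tr\bN^2)$. So the potential \eqref{pot} is $Q=H-\chi$. We shall see that extracting the column $j\in U$ changes $Q(W)$ essentially by
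\[
K_j(W)=N(W,P_j)\,(\bN+\bN^2+\bN^3)_{jj}-(\bN\bM_W\bN+2\bM_W\bN^2)_{jj}.
\]
The following averaging inequality is the main point of the proof.

\begin{lemm}\label{average}
Under {\rm(H)}, we have $0\preceq\chi\preceq(C/m)I$ and
\[
\sum_{j\in U}K_j\succeq0 .
\]
Moreover, there are matrices $R_j\succeq0$ with $\|\sum_{j\in U}R_j\|\lesssim1$ and $\tr R_j\lesssim1/m$ such that, for $W\succeq0$ and $a,b\in\{0,1,2\}$,
\begin{equation}\label{dom}
|K_j(W)|+|(\bN^a\bM_W\bN^b)_{jj}|\lesssim R_j(W)/m .
\end{equation}
\end{lemm}

\begin{proof}
Let $W\succeq0$. By Lemma \ref{conic}(ii), $\bN$ and $\bM_W$ are positive semidefinite. By Lemma \ref{conic}(iii), every real $U\times U$ matrix $\Gamma\succeq0$ satisfies
\begin{equation}\label{schwarz}
\tr(\Gamma\bM_W)\le\sum_{j\in U}\Gamma_{jj}N(W,P_j).
\end{equation}
Taking $\Gamma=\bN+\bN^2+\bN^3$, we get
\[
\sum_{j\in U}K_j(W)\ \ge\ \tr\big((\bN+\bN^2+\bN^3-3\bN^2)\bM_W\big)=\tr\big(\bN(I-\bN)^2\bM_W\big)\ \ge\ 0 .
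\]

By Lemma \ref{conic}(i), the entries of $\bN$ lie in $[0,4/m]$, and its row sums are at most $2$. The same lemma gives
\[
(\bM_W)_{jj}\le\frac2mN(W,P_j),\qquad\sum_{j\in U}N(W,P_j)\le H(W),\qquad N(P_j,I)\le\frac4m .
\]
Together with \eqref{schwarz} for $\Gamma=\bN$, this gives the bounds on $\chi$. It also shows that
\[
R_j(W)=\sum_{i\in U}N(W,P_i)(I+\bN+\bN^2)_{ij}
\]
has the required sum and trace. For $a=1,2$, the entries of $\bN^a$ are nonnegative and $O(1/m)$, so
\[
(\bN^a\bM_W\bN^a)_{jj}\le\sum_{i\in U}N(W,P_i)\big((\bN^a)_{ij}\big)^2\lesssim R_j(W)/m .
\]
The same bound was obtained above for $a=0$. Now \eqref{dom} follows from the Cauchy--Schwarz inequality for $\bM_W$.
\end{proof}

We now choose a batch that behaves like the average. Put
\[
\e=1/\lfloor m^{1/7}\rfloor .
\]

\begin{lemm}\label{choice}
Under {\rm(H)}, there is a set $J\subset U$ such that
\begin{equation}\label{batch}
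\|P_J-\e P_U\|\lesssim\e^2m\qquad\text{and}\qquad\sum_{j\in J}K_j\succeq-\frac{C\e^2}mI .
\end{equation}
\end{lemm}

\begin{proof}
By \eqref{dom}, the block diagonal matrices $A_j=(P_j/m)\oplus R_j\oplus(CR_j+mK_j)$ are positive semidefinite for a suitable $C$. Their traces are $O(1/m)$, and their sum $A$ over $U$ has norm $O(1)$. The matrices $(A+\e^2I)^{-1/2}A_j(A+\e^2I)^{-1/2}$ have sum at most $I$ and traces $O(\e^5)$. Theorem \ref{KS} with $L=1/\e$ gives a partition of $U$ such that, for each part $J_l$,
\[
\sum_{j\in J_l}A_j\preceq(\e+C\e^3)(A+\e^2I)\preceq\e A+C'\e^3I .
\]
Let $J=J_1$. Subtracting the other $L-1$ parts from $A$ gives $\|\sum_{j\in J}A_j-\e A\|\lesssim\e^2$. The first block gives the first claim. The other two give $\|\sum_JK_j-\e\sum_UK_j\|\lesssim\e^2/m$, and Lemma \ref{average} concludes.
\end{proof}

\subsection{Controlling the potential}\label{sec-pot}

\begin{prop}\label{step}
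Assume {\rm(H)}, let $J$ be given by Lemma \ref{choice}, and put
\[
\delta_j=\frac1{H_j}+\chi_j,\qquad f'=\partial^Jf,\qquad U'=U\setminus J,\qquad Z'=Z-\sum_{j\in J}\delta_jP_j .
\]
Then $f'$ is conic, and the quantities attached to $(f',U',Z')$ satisfy
\[
\|H'-H\|\lesssim\frac\e m,\qquad Q'\succeq Q-\frac{C\e^{1.7}}mI .
\]
\end{prop}

\begin{proof}
For $m$ large, $\delta_j\in[1/2,2]$ and $P_J\preceq3\e mI$. For $S\subset J$, define
\[
\Phi_S(E)=\log(\partial^Sf)\Big(Z-\sum_{j\in S}\delta_jP_j+E\Big),\qquad E\in\BB_{1/8},
\]
and let $\Phi=\Phi_\emptyset$. The real part of the argument is at least $(m/4)I$. A superscript $S$ marks the derivatives of $\Phi_S$, and $e_j^S=\delta_j-1/H_j^S$. In this proof, $W$ is a rank one orthogonal projection. Each use of Lemma \ref{cauchy} shrinks the ball by an absolute factor. There are boundedly many such uses in succession, so we omit the radius from the notation $[\,\cdot\,]$.

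Differentiating the multilinear extension of $S\mapsto\Phi_S$ along the diagonal shows that
\begin{equation}\label{conv}
\Phi_S-\Phi\ \text{ is a convex combination of the functions }\sum_{j\in S}(\Phi_{S'\cup\{j\}}-\Phi_{S'\setminus\{j\}}),\quad S'\subset S .
\end{equation}
At a Hermitian point where $H_j^{S\setminus\{j\}}\in[1/2,2]$, the two forms of Lemma \ref{one} give, whether or not $j\in S$,
\begin{equation}\label{incr}
\begin{split}
D_W(\Phi_{S\cup\{j\}}-\Phi_{S\setminus\{j\}})={}&N^S(W,P_j)\Big(e_j^S+\frac{N_{jj}^S}{(H_j^S)^3}\Big)-\frac{M^S(W,P_j,P_j)}{(H_j^S)^2}\\
&+O\Big(N^S(W,P_j)\Big(\frac{|e_j^S|}m+\frac1{m^2}\Big)\Big).
\end{split}
\end{equation}
By Lemma \ref{conic}(i), we also have at Hermitian points
\begin{equation}\label{mass}
\sum_{j\in J}N^S(W,P_j)\lesssim\e H^S(W),\qquad M^S(W,P_j,P_j)\lesssim N^S(W,P_j)/m .
\end{equation}

\emph{Step 1: a first bound.}
For Hermitian $E\in\BB_{1/8}$, we have $\frac34Z\preceq Z+E\preceq\frac54Z$. As $H$ is decreasing in $Z$ and homogeneous, it lies between $\frac23I$ and $\frac32I$ at these points. We show by induction on $|S|$ that $\partial^Sf$ is conic and that $\|H^S-H\|\le C\e$ at these points.

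Assume this for the proper subsets of $S$. Their gradients then lie between $\frac12I$ and $2I$, so $\partial^Sf$ is conic and Lemma \ref{one} gives $H^S\preceq3I$. Thus \eqref{incr} applies to every term of \eqref{conv}. With \eqref{mass}, this gives $\|H^S-H\|\lesssim\e$, with a constant that depends only on the bounds $\frac12$, $2$ and $3$. This closes the induction.

Lemma \ref{conic}(iv) now gives $[\Phi_S]\lesssim1$. By the last assertion of Lemma \ref{cauchy},
\begin{equation}\label{first}
[\Phi_S-\Phi]\lesssim\e^{0.9}\qquad(S\subset J).
\end{equation}

\emph{Step 2: the leading term.}
Put $\Lambda=\sum_{j\in J}(\log H_j-\delta_jH_j)$, viewed as a function of $E$. Then
\[
D_W\Lambda=\sum_{j\in J}N(W,P_j)(\delta_j-1/H_j),
\]
and $[\Lambda]\lesssim\e$ by Lemma \ref{conic}(iv) and \eqref{c12}. At Hermitian points, \eqref{conv}--\eqref{mass} show that $D_W(\Phi_J-\Phi)$ is, up to $O(\e/m)$, a convex combination of the sums $\sum_{j\in J}N^S(W,P_j)(\delta_j-1/H^S_j)$. We have $H^S_j=H_j+O(\e)$. Also, \eqref{c12} and \eqref{first} give
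\begin{equation}\label{l1}
\sum_{j\in J}|(N^S-N)(W,P_j)|\lesssim\e^{1.9},\qquad\sum_{j\in J}|(M^S-M)(W,P_j,P_j)|\lesssim\frac{\e^{1.9}}m .
\end{equation}
Hence $D_W(\Phi_J-\Phi-\Lambda)=O(\e^{1.9})$ at Hermitian points. Using again the last assertion of Lemma \ref{cauchy}, we get
\begin{equation}\label{second}
[\Phi_J-\Phi-\Lambda]\lesssim\e^{1.7}.
\end{equation}

\emph{Step 3: the variation of $H$.}
From now on, quantities are evaluated at $E=0$, and $\approx$ denotes equality up to $O(\e^{1.7}/m)$. Note that $m^{-3/2}\le\e^{1.7}/m$.

Let $w=\max_S\|H^S-H\|$. Then $e_j^S=\chi_j+O(w)$, and \eqref{conv}--\eqref{mass} give $w\lesssim\e(w+1/m)$. Therefore $w\lesssim\e/m$, which proves the first claim of the proposition. It follows that
\[
e_j^S=\chi_j+O(\e/m),\qquad H_j^S=1+O(m^{-1/2}).
\]
Moreover, $N^S_{jj}=N_{jj}+O(\e^{0.9}/m)$ by \eqref{first} and Cauchy's estimate. Inserting these bounds and \eqref{l1} into \eqref{incr}, we obtain
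\begin{equation}\label{dH}
H'(W)-H(W)\approx\sum_{j\in J}\Big(N(W,P_j)(\chi_j+N_{jj})-(\bM_W)_{jj}\Big).
\end{equation}

\emph{Step 4: the variation of $\chi$.}
We first replace $\Phi$ by $\Phi_J$ while keeping the set $U$. The expression $\chi(W)$ is a linear term plus a quadratic term in the function $\Phi$, and these terms are of the types bounded in \eqref{c12} and \eqref{c3}. By \eqref{first}, the part of the variation that is quadratic in $\Phi_J-\Phi$ is $O(\e^{1.8}/m)$. By \eqref{second}, we may replace $\Phi_J-\Phi$ by $\Lambda$ in the linear part. So the variation is $\approx-\frac12D_W\Xi$, where $\Xi$ is the function
\[
\Xi=-\sum_{i,l\in U}(I+\bN)_{il}\,\partial_i\partial_l\Lambda .
\]
A direct computation gives
\[
-\partial_i\partial_l\Lambda=\sum_{j\in J}\Big(\frac{N_{ij}N_{lj}}{H_j^2}+2\Big(\delta_j-\frac1{H_j}\Big)M(P_j,P_i,P_l)\Big),
\]
so that
\[
\Xi=\sum_{j\in J}\Big(\frac{(\bN^2+\bN^3)_{jj}}{H_j^2}+2\Big(\delta_j-\frac1{H_j}\Big)\chi_j\Big).
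\]
Here $\delta_j$ is a constant, and all the other quantities are functions of $E$.

The function $\chi(W)$ is $O(1/m)$ on a complex ball, by \eqref{c12} and \eqref{c3}. Since $D_W\chi_j=\partial_j\chi(W)$, a further use of \eqref{c12} gives $\sum_{j\in J}|D_W\chi_j|\lesssim\e/m$. At $E=0$ we have $\delta_j-1/H_j=O(1/m)$, so the terms containing $D_W\chi_j$ are negligible. In the other terms of $D_W\Xi$, \eqref{dom} and \eqref{mass} allow us to replace $H_j$ by $1$ at a total cost $O(m^{-3/2})$. Using $D_W\bN=-2\bM_W$ and $D_WH_j=-N(W,P_j)$, we find
\begin{equation}\label{dchi1}
-\tfrac12D_W\Xi\approx\sum_{j\in J}\Big((2\bM_W\bN+2\bM_W\bN^2+\bN\bM_W\bN)_{jj}+N(W,P_j)\big(\chi_j-(\bN^2+\bN^3)_{jj}\big)\Big).
\end{equation}

Next we replace $U$ by $U\setminus J$. This subtracts from $\chi(W)$ the quantity
\[
\sum_{j\in J}M^J(W,P_j,P_j)+2\sum_{i\in U,\,j\in J}N^J_{ij}M^J(W,P_i,P_j)-\sum_{i,j\in J}N^J_{ij}M^J(W,P_i,P_j).
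\]
By \eqref{c3}, the last sum is $O(\e^2/m)$. By \eqref{c12}, \eqref{c3} and \eqref{first}, removing the superscripts in the other two sums costs $O(\e^{1.9}/m)$. So the subtracted quantity is
\begin{equation}\label{dchi2}
\approx\sum_{j\in J}(\bM_W+2\bM_W\bN)_{jj}.
\end{equation}

The variation of $Q=H-\chi$ is \eqref{dH} minus \eqref{dchi1} plus \eqref{dchi2}. The terms in $\chi_j$, in $\bM_W$ and in $\bM_W\bN$ cancel, and there remains
\[
Q'(W)-Q(W)\approx\sum_{j\in J}K_j(W).
\]
We conclude by \eqref{batch}.
\end{proof}

We now iterate Proposition \ref{step}.

\begin{prop}\label{zero}
There are sets $\emptyset=T_0\subset T_1\subset\cdots$ and numbers $B=m_0>m_1>\cdots$, with $m_{i+1}\ge0.9\,m_i$, defined until $m_i<s/5$, with the following property. Whenever $m_i\ge s/5$, the polynomial $\partial^{T_i}\det^r$ is conic and, with $U_i=[p]\setminus T_i$,
\[
\Big\|P_{U_i}-\frac{m_i}BP\Big\|\lesssim m_i^{6/7},\qquad
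\nabla\log\big(\partial^{T_i}{\det}^r\big)(I)\succeq\big(s+m_i-Cm_i^{6/7}\big)I .
\]
\end{prop}

\begin{proof}
Take $C_0\ge5m_*$; if $B<s/5$ there is nothing to prove. Start from $f=\det^r$, $U_0=[p]$ and $Z_0=rI$. Then $H=I$, and (H) holds at scale $m_0=B$. As long as (H) holds at scale $m_i\ge s/5$, apply Proposition \ref{step}, add the batch to $T_i$, and put $m_{i+1}=(1-\e_i)m_i$. We have
\[
\sum_l\e_lm_l\le B,\qquad\sum_{l<i}\e_lm_l^{-\alpha}\le\frac{m_i^{-\alpha}}\alpha\quad(\alpha>0).
\]
The second inequality follows from $(1-\e)^{-\alpha}\ge1+\alpha\e$. Initially $Q\succeq(1-C/B)I$, by Lemma \ref{average}. Summing the estimates of Lemma \ref{choice} and Proposition \ref{step}, we get at stage $i$
\begin{equation}\label{inv}
\Big\|\frac{P_{U_i}}{m_i}-\frac PB\Big\|\lesssim m_i^{-1/7},\qquad\|H-I\|\lesssim\frac1{m_i},\qquad Q\succeq\Big(1-\frac CB-\frac C{m_i^{1.1}}\Big)I .
\end{equation}
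Hence the weights used at stage $i$ satisfy
\[
\delta_j=2-H_j+\chi_j+O(m_i^{-2})=2-Q(P_j)+O(m_i^{-2})\le1+\frac CB+\frac C{m_i^{1.1}} .
\]
The batch $J$ of stage $l$ has $P_J\preceq3\e_lm_lI$, and
\[
\sum_l\e_lm_l\Big(\frac1B+\frac1{m_l^{1.1}}\Big)\lesssim1 .
\]
Therefore, for an absolute constant $C_1$,
\[
Z_i\succeq(r-C_1)I-P_{T_i}=(s-C_1)I+(BI-P)+P_{U_i}.
\]
We take $C_0\ge C_1$, so that $Z_i\succeq P_{U_i}$. Since $BI-P\succeq\frac{m_i}B(BI-P)$, \eqref{inv} also gives
\[
Z_i\succeq z_iI,\qquad z_i=s+m_i-Cm_i^{6/7}.
\]
None of these constants depends on $m_*$. So, if $m_*$ is large enough, (H) holds again at every stage with $m_i\ge s/5$, and the construction continues.

Finally, $H$ is decreasing and homogeneous of degree $-1$. Its value at $I$ is therefore at least $z_i$ times its value at $Z_i$, hence at least $z_i(1-C/m_i)I$. Since $s\le5m_i$, this proves the last claim.
\end{proof}

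\subsection{Controlling the smallest eigenvalue}\label{sec-min}

Let $Z\succ0$ and $\tau\in\mathbb R$. We say that $(Z,\tau)$ is \emph{admissible} for $T$ if $f_T(Z,\tau')>0$ for all $\tau'\le\tau$.

\begin{lemm}\label{mono}
Let $(Z,\tau)$ be admissible for $T$, and let $Y\succeq0$.
\begin{enumerate}
\item[(i)] The function $D_Y\log f_T(Z,\cdot)$ is nonincreasing and concave on $(-\infty,\tau]$.
\item[(ii)] If $0\prec Z'\preceq Z$, then $(Z',\tau)$ is admissible and $\nabla\log f_T(Z',\tau)\succeq\nabla\log f_T(Z,\tau)$.
\end{enumerate}
\end{lemm}

\begin{proof}
By \eqref{stable}, the function in (i) has the form \eqref{secular}. Its poles lie to the right of $\tau$, which proves (i).

For (ii), we may assume $T\ne\emptyset$. Move along the segment from $Z$ to $Z'$. The polynomial $f_T(Z,\cdot)$ has leading coefficient $\pm\det(Z)^r\ne0$. Its roots $\mu_l$ are thus continuous in $Z$, and they are real by \eqref{stable} and Hurwitz's theorem. As long as they all exceed $\tau$, (i) shows that
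\[
\sum_l\frac1{\mu_l-\tau}=-\partial_\tau\log f_T
\]
does not increase along the segment. So no root reaches $\tau$. The inequality between gradients holds because functions of the form \eqref{secular} are nonincreasing between their poles.
\end{proof}

We say that $(T,\tau,h)$ is \emph{good} if $(I,\tau)$ is admissible for $T$ and $\nabla\log f_T(I,\tau)\succeq hI$. The next lemma is a variant of the barrier step of \cite{MSS}.

\begin{lemm}\label{crude}
Let $(T,\tau,h)$ be good, with $\tau\ge0$ and $a=\tau+10<h$. Let $J$ be disjoint from $T$, with $P_J\preceq bI$ and $0\le b\le0.8(h-a)$. Put $\kappa=1-b/(h-a)$. Then $(T\cup J,\kappa\tau,h-b-a)$ is good.
\end{lemm}

\begin{proof}
Let $\delta=1/(h-a)$. We add the elements $j\in J$ one at a time, replacing the current point $Z$ by $Z'=Z-\delta P_j$. Starting from $I$, all these points are at least $\kappa I\succeq I/5$. We check that each step preserves admissibility at $\tau$ and the bound $\nabla\log f\succeq hI$, where $f$ is the current polynomial.

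By Lemma \ref{mono}, for all $\tau'\le\tau$ we have $f(Z',\tau')>0$ and $\partial_j\log f(Z',\tau')\ge h>\tau'$. Hence $(Z',\tau)$ is admissible for $(\partial_j-\tau)f$.

For $Y\succeq0$, let $\varphi(x)=D_Y\log f(Z'+xP_j,\tau)$. It has the form \eqref{secular}, and by Lemma \ref{mono}(ii) it has no pole in $(-1/10,\delta]$. Comparing the terms of \eqref{secular} one by one gives
\[
\varphi(0)-\varphi(\delta)\ \ge\ \frac\delta{1+10\delta}\,|\varphi'(0)|=\frac{|\varphi'(0)|}{h-\tau}.
\]
Therefore
\[
D_Y\log\big((\partial_j-\tau)f\big)(Z',\tau)=\varphi(0)-\frac{|\varphi'(0)|}{\partial_j\log f(Z',\tau)-\tau}\ \ge\ \varphi(\delta)\ \ge\ h\tr Y .
\]

At the end, Lemma \ref{mono}(ii) lets us lower the point to $\kappa I$. Since $f_S(\kappa Z,\tau)=\kappa^{rn-|S|}f_S(Z,\kappa\tau)$ for every set $S$, the triple $(T\cup J,\kappa\tau,\kappa h)$ is good. Finally, $\kappa h\ge h-b-a$.
\end{proof}

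We alternate Lemma \ref{crude}, which keeps $\tau$ positive, with an interpolation towards the sharper estimate at $\tau=0$.

From the sequence of Proposition \ref{zero}, extract a subsequence, still indexed by $0\le i\le q$, such that
\[
m_0=B,\qquad0.45\le m_{i+1}/m_i\le0.5,\qquad m_i>s/2\ \ (i<q),\qquad m_q\le s/2 .
\]
If $B\le s/2$, then $q=0$. Otherwise all these terms are at least $s/5$. Put $k_i=s+m_i$, so that $k_0=r$ and $0.45\le k_{i+1}/k_i\le5/6$. Set
\[
\epsilon_i=Ck_i^{6/7},\qquad d_i=\frac1{100}\,s^{0.1}k_i^{0.9}\le\frac{k_i}{100}.
\]
For a suitable $C$, we have $\epsilon_i\ge10$, and Proposition \ref{zero} gives
\[
P_{T_{i+1}\setminus T_i}\preceq(k_i-k_{i+1}+\epsilon_i)I,\qquad P_{U_q}\preceq(m_q+\epsilon_q)I .
\]
It also shows that $(T_{i+1},0,k_{i+1}-\epsilon_i)$ is good. Admissibility holds here because $f_T(I,\tau)\ge f_T(I,0)$ for $\tau\le0$. If $C_0$ is large enough, then $\epsilon_i\le d_i/10$ for all $i$.

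We construct numbers $\tau_i$ with $0<\tau_i\le d_ik_i/r$ such that $(T_i,\tau_i,k_i-d_i)$ is good. Since $f_\emptyset=\det^r$, we can take $\tau_0=d_0$.

Given $\tau_i$, apply Lemma \ref{crude} with $J=T_{i+1}\setminus T_i$ and $b=k_i-k_{i+1}+\epsilon_i$. This is allowed because $b\le0.56k_i$ and $h-a\ge0.97k_i$. We find that
\[
\big(T_{i+1},\ \kappa_i\tau_i,\ k_{i+1}-(d_i+\tau_i+2\epsilon_i)\big)
\]
is good, where
\[
\frac{k_{i+1}}{k_i}\Big(1-\frac{7d_i}{k_i}\Big)\le\kappa_i\le\frac{k_{i+1}}{k_i}.
\]
Put
\[
\gamma_i=\frac{d_{i+1}-\epsilon_i}{d_i+\tau_i+2\epsilon_i}\in(0,1),\qquad\tau_{i+1}=\gamma_i\kappa_i\tau_i .
\]
By the concavity in Lemma \ref{mono}(i), applied between $0$ and $\kappa_i\tau_i$, the triple $(T_{i+1},\tau_{i+1},k_{i+1}-d_{i+1})$ is good. The ratios $u_i=\tau_i/d_i$ satisfy
\[
u_{i+1}=u_i\,\kappa_i\,\frac{1-\epsilon_i/d_{i+1}}{1+u_i+2\epsilon_i/d_i}.
\]
In particular $u_{i+1}\le k_{i+1}/r$, which closes the induction.

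The $k_i$ decrease geometrically and are at least $s$. So the three sums $\sum d_i/k_i$, $\sum\epsilon_i/d_i$ and $\sum u_i$ are $O(1)$. Moreover $7d_i/k_i\le0.07$ and $\epsilon_i/d_{i+1}\le1/4$. Multiplying the last relation over $i<q$, we obtain $u_q\gtrsim k_q/r$. Hence
\[
\tau_q\gtrsim\frac{d_qk_q}r\gtrsim\frac{s^2}r .
\]

It remains to add $U_q$. As $m_q+\epsilon_q\le0.34k_q$, Lemma \ref{crude} applies once more and shows that $(I,\tau_q/5)$ is admissible for $[p]$. By \eqref{top} and Theorem \ref{LR2}, some partition satisfies
\[
\lb_{\min}(X_{S_l}^*X_{S_l})\ \ge\ \frac{\tau_q}{5r}\ \gtrsim\ \frac{s^2}{r^2}=\Big(1-\frac Br\Big)^2
\]
for all nonempty $S_l$. Theorem \ref{main} is proved. \qed

\section{Two consequences and an open question}

The first consequence determines the number of sets in the Feichtinger conjecture up to an additive constant.

\begin{coro}
Every sequence of unit vectors in a Hilbert space with Bessel bound $B$ is a union of $\lceil B+C_0\rceil$ Riesz sequences, each with lower Riesz bound at least $c/B^2$. For every $B\ge1$, some such sequence needs $\lfloor B\rfloor$ Riesz sequences.
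\end{coro}

\begin{proof}
Apply Theorem \ref{main} to each initial segment. The lower bound does not depend on the segment, so a diagonal argument gives a partition of the whole sequence. For the second claim, take $\lfloor B\rfloor$ copies of an orthonormal basis.
\end{proof}

The second concerns paving. Let $\alpha_r$ be the supremum of the numbers $\alpha$ for which there is $\theta>0$ with the following property: every matrix $0\preceq A\preceq I$ with diagonal at most $\alpha$ can be paved by $r$ principal submatrices of norm at most $1-\theta$. Theorem \ref{LR1} gives $\alpha_r\ge1-2/r+1/r^2$.

\begin{coro}
For $r\ge C_0+1$,
\[
1-\frac1{r-C_0}\le\alpha_r\le1-\frac1{r+1}.
\]
In particular, $\alpha_r=1-1/r+O(1/r^2)$.
\end{coro}

\begin{proof}
Let $B=r-C_0$, and let $A$ have diagonal at most $1-1/B$. Write $I-A=Y^*Y$. Then $\|Y\|\le1$, and the columns of $Y$ have squared norm at least $1/B$. Normalizing them gives a matrix $X$ with $\|X\|^2\le B$. The partition of Theorem \ref{main} paves $A$ with $\theta=cC_0^2/(Br^2)$.

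For the upper bound, let $A$ be the orthogonal projection of $\C^{r+1}$ onto the vectors whose coordinates sum to zero. Its diagonal is $1-1/(r+1)$. In any paving by $r$ blocks, one block contains two indices, and this block has norm $1$.
\end{proof}

Our argument loses absolute constants at many places and gives no useful value of $C_0$. It remains open to find the least $C$ such that every unit norm Bessel sequence with bound $B$ is a union of at most $B+C$ Riesz sequences.

\end{document}
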